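\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}(\Xi)}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{\scshape Robust recovery of the number of clusters\\ with contaminated Gibbs-type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian mixture model, an arbitrarily small proportion of outliers can drive the posterior number of clusters to infinity. We show that contaminated Gibbs-type priors can prevent this, with no change to Bayes' rule, if the prior keeps the contaminant weight above a small level $\kappa>0$. We consider one-parameter exponential family kernels, a compactly supported base measure and an over-dispersed contaminant. The discrete component is a mixture of finite mixtures, or a Pitman-Yor process with a hyperprior whose support contains the origin. For any finite mixture with atoms interior to the support of the base measure, and for all small $\kappa$, the posterior concentrates on the true number of components even when an adversary replaces a positive fraction of the data. The components need not be separated. The largest tolerable fraction is at most $\kappa$, so it vanishes for uncontaminated priors and for a uniform prior on the weight. It equals $\kappa^{1+o(1)}$ for Gaussian location and Poisson kernels with conjugate contaminants. We also prove robust recovery for separated multivariate Gaussian location mixtures, and show that the mechanism fails for Gaussian kernels with a free variance.

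\medskip
\noindent\textbf{Keywords:} Bayesian nonparametrics; breakdown point; Gibbs-type priors; misspecification; number of clusters; total positivity.
\end{abstract}

\section{Introduction}

Mixtures driven by a discrete random probability measure \citep{Lo84}, and by a Gibbs-type prior in particular \citep{Gne06,Deb15}, are often used to infer how many groups a population contains. For data drawn exactly from a finite mixture of the chosen kernel, a prior on the number of components gives a consistent answer \citep{Nob94,Guh21}. Dirichlet and Pitman-Yor mixtures with fixed parameters do not \citep{Mil14,Asc26}, although a hyperprior on the total mass restores consistency for completely separated components with bounded support \citep{Asc23}. The positive results depend on the model being exactly right. \citet{Cai21} proved that the posterior number of components diverges under arbitrarily slight misspecification, when the true density is in the Kullback-Leibler support of the prior. Available remedies change the method of inference. They coarsen the posterior \citep{Mil19}, use minimum distance estimation \citep{Woo06}, or select the order with a criterion that tolerates some discrepancy \citep{Li26,Cho26}.

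\citet{Cam24} proposed to account for anomalous observations in the prior itself. Their contaminated Gibbs-type prior is the law of $\tilde p=\beta\tilde q+(1-\beta)P_0$, where $\tilde q$ is of Gibbs type and $P_0$ is diffuse. When $\tilde p$ is a mixing measure, each observation assigned to $P_0$ forms a structural singleton and is read as an outlier. The construction is related to the noise component of \citet{Ban93}, whose effect on the breakdown of maximum likelihood estimates was studied by \citet{Hen04}. The evidence that it protects the clustering is numerical, and there is a reason for doubt. Real anomalies do not follow the contaminant law exactly, and $\tilde q$ is free to fit the discrepancy with additional clusters.

We prove that the protection is real, and that it is governed by the smallest contaminant weight $\kappa$ that the prior allows. The main setting has a one-parameter exponential family kernel, a base measure on a compact interval with the true atoms in its interior, and a contaminant that extends beyond both ends of the interval. The component $\tilde q$ is a mixture of finite mixtures, or a Pitman-Yor process with a hyperprior that charges arbitrarily small parameter values. If $\kappa>0$ is small enough, depending on the true mixture, the ordinary posterior finds the true number of components throughout a total variation neighbourhood of that mixture (Theorem~\ref{thm:main}). The neighbourhood does not shrink with the sample size, and it covers wrong kernel shapes as well as adversarial outliers. Its radius cannot exceed $\kappa$ (Theorem~\ref{thm:converse}), and it is $\kappa^{1+o(1)}$ when $P_0$ has unbounded support in both directions. Section~\ref{sec:gauss} gives a version for separated multivariate Gaussian location mixtures, and a negative result for location-scale kernels. We know of no earlier result in which the ordinary posterior of a fixed Gibbs-type mixture recovers the number of components under arbitrary corruption.

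The explanation is that a contaminant which is \emph{heavier than the data require} leaves a residual with few sign changes. This forces the Kullback-Leibler projection of the data distribution to have exactly as many atoms as the true mixture, in a way that survives perturbation. The proof uses the gradient function of \citet{Lin83} and the variation diminishing property \citep{Kar68}, which \citet{Lin93} combined to study maximum likelihood for mixtures. The stability condition is analogous to the non-degenerate source condition of \citet{Duv15} in sparse deconvolution, where \citet{Sch18} used Chebyshev systems to avoid separation assumptions. Here the contaminant measure plays the part of the sparsity penalty.

\section{Contaminated mixtures and corrupted samples}\label{sec:model}

Let $\Y$ be a closed unbounded subset of a Euclidean space, and let $\K(y;\xi)$ be a density on $\Y$ with respect to a measure $\nu$. We write $\K_G=\int\K(\,\cdot\,;\xi)G(\D\xi)$ and $f_0=\K_{P_0}$. The mixture model of \citet{Cam24} is
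\[
Y_i\mid\xi_i\sim\K(\,\cdot\,;\xi_i),\qquad
\xi_i\mid\tilde q,J_i\sim J_i\tilde q+(1-J_i)P_0,\qquad
J_i\mid\beta\sim\mathrm{Bern}(\beta),
\]
independently over $i$ given $(\beta,\tilde q)$. Given $\beta$ and $\tilde q=G$, the observations have density
\[
f_{\beta,G}=\beta\K_G+(1-\beta)f_0 .
\]
The number of clusters $\tilde K_n$ is the number of distinct values in $\{\xi_i: i\le n,\ J_i=1\}$, so structural singletons are not counted. The posterior is denoted by $\Pi(\,\cdot\mid y_{1:n})$. The weight $\beta$ is either fixed or random and independent of $\tilde q$. In both cases we set
\[
\kappa=\min\,\mathrm{supp}(1-\beta).
\]

The base measure $Q_0$ of $\tilde q$ has a continuous positive density on a compact convex set $\Xi\subset\R^d$ with non-empty interior. Throughout the paper, $\tilde q$ is of one of two types.
\begin{itemize}
\item[(F)] A mixture of finite mixtures, that is, a Gibbs-type prior with discount $\sigma<0$. It has $M$ atoms with symmetric Dirichlet weights of parameter $|\sigma|$, and every value $M\ge1$ has positive prior probability.
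\item[(PY)] A Pitman-Yor process with random parameters $(\sigma,\vartheta)\in[0,1)\times(0,\infty)$, whose distribution charges every neighbourhood of $(0,0)$.
\end{itemize}
Type (PY) includes the Dirichlet process with a gamma prior on $\vartheta$, and also the uniform and gamma hyperpriors on $\sigma$ and $\vartheta$ used by \citet{Cam24}. Both types have full support on the space $\Pc$ of probability measures on $\Xi$, which is compact in the weak topology.

We require the contaminant to be over-dispersed in the following sense.
\begin{itemize}
\item[(A)] The ratio $R(y,\xi)=\K(y;\xi)/f_0(y)$ and its $\xi$-derivatives up to order two are continuous on $\Y\times\Xi$, and tend to zero uniformly on $\Xi$ as $|y|\to\infty$.
\end{itemize}
Under (A) we work on the compact space $\bar\Y=\Y\cup\{\infty\}$, with $R(\infty,\xi)=0$. We write $\tv(F,F')=\sup_A|F(A)-F'(A)|$.

\begin{definition}
A sequence of data sets $y_{1:n}\in\Y^n$, with empirical distributions $\Fn$, is an \emph{$\epsilon$-corruption} of a distribution $F$ if every weak limit point $F'$ of $\Fn$ on $\bar\Y$ satisfies $\tv(F',F)\le\epsilon$.
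\end{definition}

The data sets need not be nested or random. For instance, draw an i.i.d.\ sequence from any law within distance $\epsilon_1$ of $F$. For each $n$, let an adversary inspect the first $n$ values and replace up to $\epsilon_2n$ of them by arbitrary points of $\Y$. Since $\tv$ is weakly lower semicontinuous, the result is almost surely an $(\epsilon_1+\epsilon_2)$-corruption of $F$.

The target is a mixing measure $G_*=\sum_{j=1}^kw_j^*\delta_{\xi_j^*}$ with positive weights and $k$ distinct atoms in the interior of $\Xi$. We put $f_*=\K_{G_*}$. The laws with densities $f_*$ and $f_*^\omega=(1-\omega)f_*+\omega f_0$ are denoted by $F_*$ and $F_*^\omega$. Our main setting is the following.
\begin{itemize}
\item[(E)] The space $\Y$ is $\R$, $[0,\infty)$ or $\{0,1,\dots\}$, with Lebesgue or counting measure $m$. The measure $\nu$ has an $m$-density that is bounded away from zero on bounded subsets of $\Y\cap[1,\infty)$. The kernel is $\K(y;\xi)=e^{\xi y-A(\xi)}$, for $\xi$ in an open interval containing $\Xi=[a,b]$. The diffuse measure $P_0$ on this interval charges both $\{\xi<a\}$ and $\{\xi>b\}$, and the integral defining $f_0(y)$ is finite for $y$ in an open interval $I\supseteq\Y$.
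\end{itemize}
This covers Gaussian kernels with known variance, Poisson kernels and gamma kernels with known shape, each with a conjugate contaminant. The influence of a single observation will be measured by the non-increasing function
\[
B(\kappa)=\sup_{y\in\Y}\ \sup_{\xi,\xi'\in\Xi}\
\frac{(1+|y|)^{2k}\,\K(y;\xi)}{\K(y;\xi')+\kappa f_0(y)},\qquad 0<\kappa\le1 .
\]

\begin{proposition}\label{prp:B}
Under (E), condition (A) holds, and $G\mapsto\K_G$ is a continuous injection of $\Pc$ into $L^1(\nu)$. Moreover $B(\kappa)=O(\kappa^{-s})$ for some $s<1$. If the support of $P_0$ is unbounded above and below, this bound holds for every $s>0$.
\end{proposition}
The proof is in Section~\ref{pf:B}. Note in particular that $\kappa B(\kappa)\to0$ as $\kappa\to0$.

\begin{example}[Gaussian location mixtures]\label{ex:gauss}
Let $\nu$ be the standard normal law, let $A(\xi)=\xi^2/2$, and let $P_0$ be any non-degenerate normal law. Then $R(y,\xi)\le Ce^{-cy^2}$, so for small $\kappa$
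\[
B(\kappa)\le C\sup_y e^{C|y|}\min\{1,e^{-cy^2}/\kappa\}\le\exp\{C'\sqrt{\log(1/\kappa)}\}.
\]
\end{example}

\section{Number of clusters and breakdown point}\label{sec:main}

The next theorem is the main result. It allows two kinds of anomalies at once: a fraction $\omega$ that follows the contaminant density, and a fraction $\epsilon$ that is arbitrary. We write $W_1$ for the Wasserstein distance of order one.

\begin{theorem}\label{thm:main}
Assume (E), let $\tilde q$ be of type (F) or (PY), and fix $G_*$ as above and $\gamma\in[0,1)$. There are $\kappa_1,c_0,C_0>0$, depending only on the kernel, $\Xi$, $P_0$, $G_*$ and $\gamma$, such that the following holds. Let
\[
0<\kappa\le\kappa_1,\qquad 0\le\omega\le\gamma\kappa,\qquad 0\le\epsilon\le c_0\,\kappa/B(\kappa).
\]
Then, for every $\epsilon$-corruption of $F_*^\omega$,
\begin{equation}\label{eq:rec}
\Pi(\tilde K_n=k\mid y_{1:n})\to1\qquad\text{as }n\to\infty .
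\end{equation}
If $\beta=1-\kappa$ is fixed, then also $\Pi\{W_1(\tilde q,G_*)\le C_0\kappa B(\kappa)\mid y_{1:n}\}\to1$.
\end{theorem}

The proof is in Section~\ref{pf:main}. It also shows that each of the $k$ clusters contains a positive fraction of the sample. The latent partition therefore consists of $k$ large blocks and of structural singletons, and of nothing else. The components may overlap heavily, at the price of smaller constants. Outliers that follow $f_0$ are tolerated up to any fixed proportion $\gamma<1$ of the weight reserved for them.

The converse shows that a prior cannot resist more corruption than it insists on.

\begin{theorem}\label{thm:converse}
Assume (E), let $\tilde q$ be of type (F) or (PY), and let $0\le\kappa<1$. For every $\epsilon>\kappa$ there is a law $F$ with $\tv(F,F_*)\le\epsilon$ such that, for i.i.d.\ data from $F$ and every $N$,
\[
\Pi(\tilde K_n\le N\mid Y_{1:n})\to0\qquad\text{almost surely}.
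\]
\end{theorem}

The proof, in Section~\ref{pf:converse}, follows the strategy of \citet{Cai21}. Define the \emph{breakdown point} $\epsilon^*$ as the supremum of the $\epsilon$ for which \eqref{eq:rec} holds under every $\epsilon$-corruption of $F_*$, with $\epsilon^*=0$ if there is none. For $0<\kappa\le\kappa_1$ the two theorems give
\[
c_0\,\kappa/B(\kappa)\le\epsilon^*\le\kappa .
\]
Hence $\epsilon^*=\kappa^{1+o(1)}$ as $\kappa\to0$ whenever the support of $P_0$ is unbounded above and below. On the other hand $\epsilon^*=0$ when $\kappa=0$. This is the case for an uncontaminated prior, and also for the choice $\beta\sim\mathrm{Unif}(0,1)$ made by \citet{Cam24}. Under (E), replacing it by $\mathrm{Unif}(0,1-\kappa)$ with a small $\kappa$ is enough to make the breakdown point positive.

\begin{example}[Gaussian location mixtures (continued)]
Suppose that the data are i.i.d.\ from a mixture with weights $w_j^*$, whose $j$th component is within total variation distance $\epsilon$ of $N(\xi_j^*,1)$. The components may be skewed or have no finite moments. For small $\epsilon$, Example~\ref{ex:gauss} shows that Theorem~\ref{thm:main} applies with a fixed weight $\kappa=\epsilon\exp\{C\sqrt{\log(1/\epsilon)}\}$. The posterior then finds $k$ clusters and locates $G_*$ within $\epsilon^{1-o(1)}$. No method has a better exponent, because shifting the atoms of $G_*$ by $\epsilon$ changes $F_*$ by less than $\epsilon$ in total variation.
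\end{example}

\section{Regular projections and their properties}\label{sec:regular}

When $\kappa>0$ the model is misspecified even for clean data, since $f_*/f_0$ vanishes at infinity while $f_{\beta,G}/f_0\ge\kappa$. The relevant object is then the Kullback-Leibler projection of the data distribution \citep{Kle06}. Assume (A), fix $\beta\in(0,1)$, and set
\[
h(y,\xi)=1-\beta+\beta R(y,\xi),\qquad h_G=\int h(\,\cdot\,,\xi)G(\D\xi)=\frac{f_{\beta,G}}{f_0},\qquad
L_F(G)=\int\log h_G\,\D F .
\]
The function $h$ is continuous and bounded away from zero on $\bar\Y\times\Xi$. Thus $L_F$ is continuous and concave on $\Pc$ for every law $F$ on $\bar\Y$. We call any maximizer $\hat G$ a \emph{projection} of $F$. Differentiating $L_F$ from $\hat G$ towards $\delta_\xi$ shows that the gradient function
\[
D(\xi)=\int\frac{h(y,\xi)}{h_{\hat G}(y)}F(\D y)
\]
is at most one on $\Xi$. Since $\int D\,\D\hat G=1$, it equals one on the support of $\hat G$ \citep{Lin83}.

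\begin{definition}\label{def:reg}
The law $F$ is \emph{$k$-regular} at $\beta$ if it has a projection $\hat G=\sum_{j=1}^kw_j\delta_{u_j}$, with positive weights and distinct atoms in the interior of $\Xi$, such that:
\begin{itemize}
\item[(i)] $D<1$ on $\Xi\setminus\{u_1,\dots,u_k\}$;
\item[(ii)] each Hessian $\nabla^2D(u_j)$ is negative definite;
\item[(iii)] if $\sum_jb_j=0$ and $\sum_jb_jh(\,\cdot\,,u_j)=0$ $F$-almost surely, then $b=0$.
\end{itemize}
\end{definition}

A regular law has a unique projection. Indeed, by strict concavity of the logarithm, two projections have the same $h_G$ almost surely and hence the same $D$, so they coincide by (i) and (iii). The central step of the paper is that the contaminant makes a whole neighbourhood of $F_*$ regular, with the true value of $k$.

\begin{theorem}\label{thm:reg}
Assume (E), and fix $G_*$ and $\gamma\in[0,1)$. There are $\kappa_0,c_0,C>0$ such that, if $0<\kappa\le\kappa_0$ and $0\le\omega\le\gamma\kappa$, every law $F$ on $\bar\Y$ with $\tv(F,F_*^\omega)\le c_0\kappa/B(\kappa)$ is $k$-regular at $\beta=1-\kappa$. Its projection satisfies $W_1(\hat G,G_*)\le C\kappa B(\kappa)$.
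\end{theorem}

The proof is in Section~\ref{pf:reg}, and the idea is easiest to see for $F=F_*$. For $\lambda>0$, the residual $f_*-\lambda f_{\beta,\hat G}$ is a mixture of kernels with respect to a signed measure that is positive at no more than $k$ points. It therefore changes sign at most $2k$ times. For the right $\lambda$, the function $D-1$ is a second kernel transform of this residual, so it has at most $2k$ zeros. Each interior atom of $\hat G$ uses two of them, which leaves no room for an extra atom or a degenerate one. The argument exploits the fact that the contamination enters through the mixing measure. Without contamination the residual vanishes, $D$ is constant, and nothing prevents a perturbation from creating atoms.

The next result passes from the projection to the posterior. It uses no sampling assumption.

\begin{proposition}\label{prp:post}
Assume (A) and let $\tilde q$ be of type (F) or (PY). Let the weight at sample size $n$ be a constant $\beta_n$, with $\beta_n\to\beta\in(0,1)$. Suppose that $\Fn\to F$ weakly on $\bar\Y$, where $F$ is $k$-regular at $\beta$. Then \eqref{eq:rec} holds, and the posterior of $\tilde q$ concentrates on every weak neighbourhood of the projection of $F$.
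\end{proposition}

The proof is in Section~\ref{pf:post}. It compares powers of $n$ in the marginal likelihood, as \citet{Rou11} and \citet{Asc26} do for well-specified mixtures. For type (PY), small clusters disappear because the posterior moves $(\sigma,\vartheta)$ towards zero, the mechanism that \citet{Asc23} identified for the Dirichlet process.

\section{Multivariate and location-scale Gaussian kernels}\label{sec:gauss}

Sign changes are not available in higher dimensions. For separated Gaussian components they can be replaced by log-concavity.

\begin{theorem}\label{thm:multi}
For every $d\ge1$ and $w\in(0,1]$ there are $\kappa_0,C_0>0$ with the following property. Let $\K(\,\cdot\,;\xi)$ be the $N(\xi,I_d)$ density, let $\Xi=\{|\xi|\le\tau\}$ with $\tau\ge2$, and let $P_0=N(0,\tau^2I_d)$. Let $\tilde q$ be of type (F) or (PY), and fix $\beta=1-\kappa$ with $0<\kappa\le\kappa_0$. Suppose that
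\[
w_j^*\ge w,\qquad|\xi_j^*|\le\tau-1,\qquad|\xi_i^*-\xi_j^*|^2\ge C_0\log(\tau/\kappa)\quad(i\ne j).
\]
Then \eqref{eq:rec} holds for every $\epsilon$-corruption of $F_*$ with $\epsilon\le(\kappa/\tau)^{C_0}$.
\end{theorem}

The proof is in Section~\ref{pf:multi}. In this theorem and in Example~\ref{ex:gauss} the variance of the kernel is known. The next result, proved in Section~\ref{pf:scale}, shows that the components are not recovered when it is free.

\begin{proposition}\label{prp:scale}
Let $\K(\,\cdot\,;\xi)$ be the $N(\mu,v)$ density on $\R$, with $\xi=(\mu,v)\in\Xi\subset\R\times(0,\infty)$. Assume (A) and fix $\beta\in(0,1)$. Let $F$ be a law on $\R$ that has no density of the form $f_{\beta,G}$, for instance $F=F_*$. Then every projection of $F$ is carried by the boundary of $\Xi$. If $\Fn\to F$, then $\tilde q(S)\to0$ in posterior probability for every compact subset $S$ of the interior of $\Xi$.
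\end{proposition}

\section{Discussion}

The contaminant measure was introduced as a description of outliers. Our results give it a second use, for which it need not describe them correctly. A weight that is forced to exceed the actual corruption stabilizes the number of clusters, and this stability is lost when the weight is learned without a lower bound. The cost is a bias in the estimated mixing measure, which is bounded in Theorem~\ref{thm:main} and can be present for clean data too.

The level $\kappa$ has to be large relative to the corruption and small relative to the features of $G_*$. Some choice of this kind is unavoidable, since a component of weight $\epsilon$ is itself an $\epsilon$-corruption of the remaining mixture. Compactness of $\Xi$ bounds the influence of each observation. Our theorems therefore do not cover the Normal-Inverse-Wishart specification in the astronomical application of \citet{Cam24}, and Proposition~\ref{prp:scale} indicates that a different idea is needed there. We leave open whether the separation in Theorem~\ref{thm:multi} can be weakened, and we give no finite-sample bounds.

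\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $x\asymp x'$ means $cx'\le x\le Cx'$. Given a projection $\hat G$ of $F$, we write $\hat f=f_{\beta,\hat G}$ and
\begin{equation}\label{eq:H}
H(\xi)=\int_\Y\frac{\K(y;\xi)}{\hat f(y)}F(\D y),\qquad\lambda=\max_\Xi H .
\end{equation}
Since $D-\beta H$ is constant, $D-1=\beta(H-\lambda)$. In particular $H=\lambda$ on the support of $\hat G$.

\subsection{Proof of Proposition \ref{prp:B}}\label{pf:B}

Choose $\eta>0$ such that $P_0$ charges both $\{\xi\le a-\eta\}$ and $\{\xi\ge b+\eta\}$. Restricting the integral that defines $f_0$ to one of these sets, according to the sign of $y$, gives $R(y,\xi)\le Ce^{-\eta|y|}$ on $\Y\times\Xi$. Derivatives in $\xi$ only add polynomial factors in $y$, so (A) holds. The inequality $x+x'\ge x^{1-s}x'^s$ for $s\in(0,1)$ gives
\[
B(\kappa)\le C\kappa^{-s}\sup_y\,(1+|y|)^{2k}\exp\big[\{(1-s)(b-a)-s\eta\}|y|\big].
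\]
The supremum is finite if $s\eta>(1-s)(b-a)$. This holds for $s$ close to one, and for any $s$ if $\eta$ can be taken arbitrarily large.

Continuity of $G\mapsto\K_G$ follows from Scheff\'e's lemma. If $\K_G=\K_{G'}$ in $L^1(\nu)$, the two functions agree at all positive integers. The measures $e^{\xi-A(\xi)}G(\D\xi)$ and $e^{\xi-A(\xi)}G'(\D\xi)$ then agree on all polynomials in $e^\xi$, so $G=G'$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We use Theorem~\ref{thm:reg} and Proposition~\ref{prp:post}, which are proved independently below. Take $\kappa_0\le1/2$ and $c_0\le B(1)$ from Theorem~\ref{thm:reg}, and let $\kappa_1\le\kappa_0$. By compactness it suffices to argue along subsequences for which $\Fn$ converges to some $F$. Then $\tv(F,F_*^\omega)\le\epsilon\le\kappa$ and $\tv(F,F_*)\le2\kappa$. For fixed $\beta$, both claims follow at once from the two results.

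Now let $\beta$ be random. Since $\kappa/B(\kappa)$ increases with $\kappa$, the law $F$ is $k$-regular at every $\beta\in[1-\kappa_0,1-\kappa]$. Proposition~\ref{prp:post} allows any convergent sequence of weights, so $\Pi(\tilde K_n=k\mid y_{1:n},\beta)\to1$ uniformly on this interval. It remains to show that $\Pi(\beta<1-\kappa_0\mid y_{1:n})\to0$.

Write $L_F(\beta,G)$ to display the dependence on $\beta$. For $\beta\le1-\kappa$ we have $|\log h_G|\le C\log(1/\kappa)$. We replace $F$ by $F_*$, use $f_{1-\kappa,G_*}\ge(1-\kappa)f_*$, and apply Pinsker's inequality to get
\[
L_F(1-\kappa,G_*)-L_F(\beta,G)\ge\tfrac12\|f_*-f_{\beta,G}\|_1^2+\log(1-\kappa)-C\kappa\log(1/\kappa).
\]
The norm is continuous on the compact set $[0,1-\kappa_0]\times\Pc$. It never vanishes there, because $f_{\beta,G}/f_0\ge\kappa_0$ while $f_*/f_0\to0$ at infinity. Hence, if $\kappa_1$ is small enough, the right side is bounded below on that set by a positive constant. The convergence $L_{\Fn}\to L_F$ is uniform on $[0,1-\kappa]\times\Pc$, and $(1-\kappa,G_*)$ belongs to the support of the prior. The posterior mass of $\{\beta<1-\kappa_0\}$ is therefore exponentially small. \qed

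\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}

Let $\bar\beta=1-\kappa$, $\eta=\min\{\epsilon-\kappa,1\}$ and $G'=(1-\eta)G_*+\eta Q_0$. The law $F$ with density $f_{\bar\beta,G'}$ satisfies $\tv(F,F_*)\le\epsilon$. For $0<\beta\le\bar\beta$ we have $f_{\beta,G}\ge(\beta/\bar\beta)f_{\bar\beta,G}$. By convexity of the Kullback-Leibler divergence,
\[
\mathrm{KL}(f_{\bar\beta,G'},f_{\beta,G})\le\log(\bar\beta/\beta)+\mathrm{KL}(\K_{G'},\K_G).
\]
The last term tends to zero as $G\to G'$, by dominated convergence, since $|\log(\K_{G'}/\K_G)|\le C(1+|y|)$. So the prior charges every Kullback-Leibler neighbourhood of $F$. By the theorem of \citet{Sch65}, the posterior of $f_{\beta,\tilde q}$ almost surely concentrates on every weak neighbourhood of $F$.

The map $(\beta,G)\mapsto f_{\beta,G}$ is continuous on a compact space. The only preimage of $F$ is $(\bar\beta,G')$: the limit of $f_{\beta,G}/f_0$ at infinity identifies $\beta$, and then Proposition~\ref{prp:B} identifies $G$. Thus the posterior of $(\beta,\tilde q)$ concentrates at $(\bar\beta,G')$.

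Take $N+1$ disjoint open subintervals of $\Xi$, each of which has positive $G'$-mass. Given $(\beta,\tilde q)$ near $(\bar\beta,G')$ and the data, the allocations are independent. Each observation in $[1,2]$ is allocated to an atom in any given subinterval with probability at least $c$. The number of such observations diverges, so all the subintervals contain an occupied atom with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:reg}}\label{pf:reg}

We use the following classical form of Rolle's theorem.

\begin{lemma}\label{lem:rolle}
Let $\pi$ be a non-zero real polynomial with only real roots, and let $\phi$ be smooth on an interval. If $\pi(\partial)\phi$ has no zero there, then $\phi$ has at most $\deg\pi$ zeros there, counted with multiplicity.
\end{lemma}
\begin{proof}
Since $(\partial-x_0)\phi(x)=e^{x_0x}\{e^{-x_0x}\phi(x)\}'$, each linear factor of $\pi$ lowers the number of zeros by at most one.
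\end{proof}

Take $\kappa_0\le1/2$ and $c_0\le B(1)$, so that $\epsilon:=\tv(F,F_*^\omega)\le\kappa$. Let $\hat G$ be any projection of $F$, and write $B=B(\kappa)$. The constants below do not depend on $\kappa$, $\omega$, $F$, $\hat G$ or $c_0$. Since $\beta\ge1/2$,
\begin{equation}\label{eq:infl}
(1+|y|)^{2k}\,\K(y;\xi)/\hat f(y)\le2B,\qquad y\in\Y,\ \xi\in\Xi .
\end{equation}

\emph{Step 1: localization.} Put $\Delta=f_*-\K_{\hat G}$. The law $F_*^\kappa$ has density $\hat f+\beta\Delta$ and is within distance $2\kappa$ of $F$. As $\int\Delta\,\D\nu=0$,
\[
0\ge\int H\,\D G_*-\lambda=\int_\Y\frac{\Delta}{\hat f}\,\D F\ge\beta\int\frac{\Delta^2}{\hat f}\,\D\nu-4\kappa\sup_\Y\frac{|\Delta|}{\hat f}.
\]
The Cauchy-Schwarz inequality and \eqref{eq:infl} give
\begin{equation}\label{eq:basic}
\|\Delta\|_1^2\le8\kappa\sup_\Y|\Delta|/\hat f\le16\kappa B .
\end{equation}
By Proposition~\ref{prp:B} and compactness, $\hat G\to G_*$ weakly as $\kappa\to0$, uniformly over the admissible $F$ and their projections. Similarly,
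\[
\lambda\ge\int_\Y\frac{f_*}{\hat f}\,\D F\ge\int\frac{f_*^2}{\hat f}\,\D\nu-8\kappa B\ge1-8\kappa B .
\]
If $\kappa_0$ is small, it follows that $\lambda>0$ and
\begin{equation}\label{eq:excess}
\lambda\kappa-\omega\ge(1-\gamma)\kappa/2 .
\end{equation}

\emph{Step 2: the residual has at most $2k$ zeros.} The function
\[
r=f_*^\omega-\lambda\hat f=(1-\omega)\K_{G_*}-\K_S,\qquad S=\lambda\beta\hat G+(\lambda\kappa-\omega)P_0,
\]
is analytic on $I$. By \eqref{eq:excess}, $S$ is a positive measure with a non-zero diffuse part. The operator $\prod_j(\partial_y-\xi_j^*)^2$ annihilates $\K_{G_*}$, so
\[
\prod_{j=1}^k(\partial_y-\xi_j^*)^2\,r(y)=-\int\prod_{j=1}^k(\xi-\xi_j^*)^2\,\K(y;\xi)S(\D\xi)<0,\qquad y\in I .
\]
By Lemma~\ref{lem:rolle}, $r$ has at most $2k$ zeros in $I$. Let $\pi$ be a real polynomial whose roots are exactly these zeros, with their multiplicities. Normalize it so that $\pi r\ge0$ on $I$ and the absolute values of its coefficients sum to one. Then $\deg\pi\le2k$ and $|\pi(y)|\le(1+|y|)^{2k}$.

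\emph{Step 3: the residual has size at least $c\kappa$.} Let $T$ be the shift $T\phi(y)=\phi(y+1)$, and let $J=\Y\cap[1,(2k+1)^2]$. For $y\in J$, by \eqref{eq:excess},
\[
\prod_{j=1}^k(T-e^{\xi_j^*})^2\,r(y)=-\int\prod_{j=1}^k(e^\xi-e^{\xi_j^*})^2\,\K(y;\xi)S(\D\xi)\le-c\kappa .
\]
Hence $\sum_{i=0}^{2k}|r(y+i)|\ge c\kappa$ on $J$, and
\[
\sum_{i=0}^{2k}\int_J(\pi r)(y+i)\,m(\D y)\ge c\kappa\int_J\min_{0\le i\le2k}|\pi(y+i)|\,m(\D y).
\]
The last integrand vanishes at no more than $2k(2k+1)<(2k+1)^2$ points, so its integral is positive, also when $m$ is counting measure. The integral is continuous in $\pi$, and normalized polynomials of degree at most $2k$ form a compact set. It is therefore bounded below by a constant. On $\Y\cap[1,(2k+1)^2+2k]$, the function $\hat f$ is bounded above, while $e^{\xi y}$ and $\D\nu/\D m$ are bounded below. Since $\pi r\ge0$ everywhere,
\begin{equation}\label{eq:slack}
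\int e^{\xi y}\frac{\pi(y)r(y)}{\hat f(y)}\,\nu(\D y)\ge c\kappa,\qquad\xi\in\Xi .
\end{equation}

\emph{Step 4: $H-\lambda$ has at most $2k$ zeros.} As $e^{A(\xi)}=\int e^{\xi y}\nu(\D y)$,
\[
\Phi(\xi):=e^{A(\xi)}\{H(\xi)-\lambda\}=\int e^{\xi y}\frac{r(y)}{\hat f(y)}\,\nu(\D y)+\int_\Y\frac{e^{\xi y}}{\hat f(y)}\,(F-F_*^\omega)(\D y).
\]
The ratio $r/\hat f$ is bounded, and $e^{\xi y}/\hat f(y)$ decays exponentially in $|y|$ for $\xi$ in a neighbourhood of $\Xi$. We may thus differentiate under both integrals, and $\pi(\partial_\xi)$ multiplies both integrands by $\pi(y)$. By \eqref{eq:slack} and \eqref{eq:infl},
\[
\pi(\partial_\xi)\Phi(\xi)\ge c\kappa-CB\epsilon\ge(c-Cc_0)\kappa>0,\qquad\xi\in\Xi,
\]
once $c_0$ is small enough. By Lemma~\ref{lem:rolle}, $\Phi$ has at most $2k$ zeros in $\Xi$, counted with multiplicity. The same holds for $D-1$.

\emph{Step 5: regularity.} Fix disjoint neighbourhoods of the $\xi_j^*$ in the interior of $\Xi$. By Step 1, for small $\kappa_0$ each of them contains a support point $u_j$ of $\hat G$. Such a point is an interior maximizer of $D$, hence a zero of $D-1$ of multiplicity at least two. By Step 4 there are no other zeros, and each multiplicity is exactly two. Therefore $\hat G=\sum_{j=1}^kw_j\delta_{u_j}$, and (i) and (ii) of Definition~\ref{def:reg} hold.

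A non-trivial combination of the $e^{u_jy}$ has at most $k-1$ real zeros, by Lemma~\ref{lem:rolle}. So (iii) can fail only if $F$ is carried by $k$ points of $\bar\Y$. For small $\kappa_0$ this is impossible, because $\tv(F,F_*)\le2\kappa$ and $F_*$ has infinite support.

\emph{Step 6: the bias.} Let $e=\sum_j(|u_j-\xi_j^*|+|w_j-w_j^*|)$, which tends to zero with $\kappa$ by Step 1. Since $|\partial_\xi\K|\le C(1+|y|)\K$, \eqref{eq:infl} gives $\sup|\Delta|/\hat f\le CBe$. Uniformly on $J$, Taylor's formula gives
\[
\Delta(y)=\sum_j(a_j+b_jy)e^{\xi_j^*y}+O(e^2),\qquad\sum_j(|a_j|+|b_j|)\asymp e .
\]
By Lemma~\ref{lem:rolle}, a non-trivial sum of this form has at most $2k-1$ zeros. The $2k$ functions involved are thus linearly independent on $J$, and $\|\Delta\|_1\ge ce$ for small $\kappa_0$. The first inequality in \eqref{eq:basic} yields $e\le C\kappa B$. Finally $W_1(\hat G,G_*)\le Ce$. \qed

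\subsection{Proof of Proposition \ref{prp:post}}\label{pf:post}

All statements are for large $n$, and constants do not depend on $n$. At sample size $n$ the function $h$ is formed with $\beta_n$. It converges uniformly, together with two $\xi$-derivatives, and we omit this dependence from the notation. Let $L_n=L_{\Fn}$, let $G_n$ be a maximizer of $L_n$, and let $D_n$ be its gradient function. Fix a Borel partition $\Xi_1,\dots,\Xi_k$ of $\Xi$ with $u_j$ in the interior of $\Xi_j$.

\begin{lemma}\label{lem:quad}
We have $G_n=\sum_{j=1}^kw_{n,j}\delta_{u_{n,j}}$, with $w_{n,j}\to w_j$ and $u_{n,j}\to u_j$. Put $g_n(\xi)=|\xi-u_{n,j}|^2$ for $\xi\in\Xi_j$. Then, uniformly in $G\in\Pc$,
\[
L_n(G_n)-L_n(G)\asymp\rho_n(G):=\int g_n\,\D G+\sum_{j=1}^k\{G(\Xi_j)-w_{n,j}\}^2 .
\]
\end{lemma}
\begin{proof}
Weak convergence of $\Fn$ is uniform over compact subsets of $C(\bar\Y)$. Hence $L_n\to L_F$ uniformly, $G_n\to\hat G$ by uniqueness of the projection, and $D_n\to D$ in $C^2(\Xi)$. By (i) and (ii) there are small balls $U_j\subset\Xi_j$ centred at $u_j$ such that $\nabla^2D_n\preceq-cI_d$ on each $U_j$ and $D_n\le1-c$ outside their union. So $G_n$ has at most one support point in each ball and none elsewhere. The first claim follows from $G_n\to\hat G$, and Taylor's formula gives $1-D_n\asymp g_n$.

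With $z=h_G/h_{G_n}-1$,
\[
L_n(G_n)-L_n(G)=\int(1-D_n)\,\D G+\int\{z-\log(1+z)\}\,\D\Fn .
\]
The values of $z$ lie in a fixed compact subset of $(-1,\infty)$. The right side is therefore of the same order as $\int g_n\,\D G+\int(h_G-h_{G_n})^2\,\D\Fn$. Put $b_j=G(\Xi_j)-w_{n,j}$. As $h$ is Lipschitz in $\xi$,
\[
\sup_{\bar\Y}\Big|h_G-h_{G_n}-\sum_jb_jh(\,\cdot\,,u_{n,j})\Big|^2\le C\int g_n\,\D G .
\]
By (iii) and continuity, $\int\{\sum_jb_jh(\,\cdot\,,u_{n,j})\}^2\,\D\Fn\asymp|b|^2$. These two estimates give the second claim.
\end{proof}

Let $\Lambda_n=\exp[n\{L_n(\tilde q)-L_n(G_n)\}]$ and $Z_n=\E\Lambda_n$, where $\E$ is prior expectation. The posterior has density $\Lambda_n/Z_n$ with respect to the prior, and
\begin{equation}\label{eq:sand}
e^{-Cn\rho_n(\tilde q)}\le\Lambda_n\le e^{-cn\rho_n(\tilde q)} .
\end{equation}
Write $\tilde q=\sum_i\tilde p_i\delta_{\tilde\xi_i}$, and let $\E_{\sigma,\vartheta}$ be expectation given the Pitman-Yor parameters. For type (F) this means given $M$, with $\vartheta=M|\sigma|$. Put $\vartheta'=\vartheta+k\sigma$ and $\ell=(kd+k-1)/2$.

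We recall two identities. The first restates the posterior of a Pitman-Yor process given $k$ distinct observations \citep{Pit96}. If $\vartheta'>0$ and $\Psi\ge0$, then
\begin{multline}\label{eq:palm}
\E_{\sigma,\vartheta}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\Psi\big((\tilde p_{i_j},\tilde\xi_{i_j})_j,\tilde q\big)\\
=c_{\sigma,\vartheta}\iint t^{\vartheta'-1}\prod_jp_j^{-1-\sigma}\;\E\Psi\Big((p_j,\xi_j)_j,\sum_jp_j\delta_{\xi_j}+t\tilde q'\Big)\,\D p\,Q_0^k(\D\xi).
\end{multline}
Here $p_j>0$, $t=1-\sum_jp_j>0$, the measure $\tilde q'$ is Pitman-Yor with parameters $(\sigma,\vartheta')$, and
\[
c_{\sigma,\vartheta}=\frac{\Gamma(\vartheta+1)\prod_{i=1}^{k-1}(\vartheta+i\sigma)}{\Gamma(1-\sigma)^k\,\Gamma(\vartheta')} .
\]
The second identity states that, for $\vartheta>0$ and bounded $g$ with $g>0$ $Q_0$-almost everywhere,
\begin{equation}\label{eq:MK}
\frac1{\Gamma(\vartheta)}\int_0^\infty s^{\vartheta-1}\,\E_{\sigma,\vartheta}\,e^{-s\int g\,\D\tilde q}\,\D s
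=\E_{\sigma,\vartheta}\Big(\int g\,\D\tilde q\Big)^{-\vartheta}=\|g\|_\sigma^{-\vartheta},
\end{equation}
where $\|g\|_\sigma=(\int g^\sigma\D Q_0)^{1/\sigma}$ and $\|g\|_0=\exp\int\log g\,\D Q_0$. See \citet{Cif90} for $\sigma=0$ and \citet{Ver04} for $\sigma>0$. For $\sigma<0$, both identities are standard Dirichlet integrals. Since $e^{-x}\le C_Nx^{-N}$, Jensen's inequality and \eqref{eq:MK} give
\begin{equation}\label{eq:large}
\E_{\sigma,\vartheta}\,e^{-\int g\,\D\tilde q}\le C_N\|g\|_\sigma^{-N},\qquad0<N\le\vartheta .
\end{equation}

\emph{Step 1: each cell contains a large atom.} Let $w=\min_jw_j$ and $\eta=w/\{8(\ell+1)\}$. Let $\Gc$ be the event that every $\Xi_j$ contains an atom of $\tilde q$ of mass at least $\eta$. We claim that
\begin{equation}\label{eq:bad}
\E[\Lambda_n\ind_{\Gc^c}]\le Cn^{-\ell-1}.
\end{equation}
If $\rho_n(\tilde q)>n^{-3/4}$, then $\Lambda_n\le\exp(-cn^{1/4})$. Otherwise, by Markov's inequality, each ball $U_{n,j}$ with centre $u_{n,j}$ and radius $n^{-1/4}$ has mass at least $w/2$. On $\Gc^c$ this implies that
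\[
X_j=\sum_i\tilde p_i\ind\{\tilde p_i<\eta,\ \tilde\xi_i\in U_{n,j}\}\ge w/2
\]
for some $j$. The locations are i.i.d.\ given the weights, and $Q_0(U_{n,j})\le Cn^{-1/4}$. Take $e^s=n^{1/4}$. The inequality $e^{sx}-1\le xe^s$ on $[0,1]$ gives $\E e^{sX_j/\eta}\le\exp\{Q_0(U_{n,j})e^s/\eta\}\le C$. So $X_j\ge w/2$ has prior probability at most $Cn^{-w/(8\eta)}$, which proves \eqref{eq:bad}.

\emph{Step 2: integration of the large atoms.} On $\Gc$, let $(p_j,\xi_j)$ be the largest atom in $\Xi_j$, and let $t=1-\sum_jp_j$. For $G=\sum_jp_j\delta_{\xi_j}+t\tilde q'$ and $v_j=p_j+t\tilde q'(\Xi_j)$,
\[
\rho_n(G)=\sum_jp_j|\xi_j-u_{n,j}|^2+\sum_j(v_j-w_{n,j})^2+t\int g_n\,\D\tilde q' .
\]
For fixed $\tilde q'$, the change of variables $p\mapsto(t,v_1,\dots,v_{k-1})$ has unit Jacobian. Since $p_j\ge\eta$, the factor $\prod_jp_j^{-1-\sigma}$ lies between two positive constants. We apply \eqref{eq:palm} and \eqref{eq:sand}, evaluate the Gaussian integrals in $\xi$ and $v$, and set $s=nt$. For $\vartheta'>0$ and any $\varphi\ge0$, this gives
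\begin{equation}\label{eq:up}
\E_{\sigma,\vartheta}[\Lambda_n\ind_\Gc\varphi(nt)]\le Cc_{\sigma,\vartheta}\,n^{-\ell-\vartheta'}\int_0^ns^{\vartheta'-1}\varphi(s)\,\E e^{-cs\int g_n\D\tilde q'}\,\D s .
\end{equation}
For a lower bound, restrict \eqref{eq:palm} to $t\le1/n$, to $|\xi_j-u_{n,j}|\le n^{-1/2}$ for all $j$, and to $|v_j-w_{n,j}|\le n^{-1/2}$ for $j<k$. At most one tuple of atoms meets these conditions, and they imply $\rho_n\le C/n$. Hence
\begin{equation}\label{eq:low}
\E_{\sigma,\vartheta}\Lambda_n\ge c\,c_{\sigma,\vartheta}\,n^{-\ell-\vartheta'}/\vartheta' .
\end{equation}
In \eqref{eq:up} and \eqref{eq:low}, the constants $c,C$ and the threshold on $n$ do not depend on $\vartheta$ or on $\sigma\in[0,1)$.

\emph{Step 3: type (F).} For $M=k$, the computation behind \eqref{eq:low}, with $t=0$, gives $Z_n\ge cn^{-\ell}$. The event $\{M<k\}$ is contained in $\Gc^c$, so it is negligible by \eqref{eq:bad}. Put
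\[
\zeta_n=\|1+ng_n\|_\sigma^{-1}=\Big\{\int(1+ng_n)^{-|\sigma|}\D Q_0\Big\}^{1/|\sigma|}.
\]
Splitting the integral at $g_n=n^{-1/2}$ shows that $\zeta_n\le n^{-c}$. Choose $N$ with $\zeta_n^N=o(n^{-\ell})$. By \eqref{eq:sand} and \eqref{eq:large}, $\E_{\sigma,\vartheta}\Lambda_n\le C\zeta_n^N$ uniformly over $\vartheta\ge N$. Only finitely many values $M>k$ remain. For each of them take $\varphi=1$ in \eqref{eq:up}. Replacing $g_n$ by $g_n+1/n$ costs a constant factor, because $s\le n$. Then \eqref{eq:MK} gives
\[
\E_{\sigma,\vartheta}[\Lambda_n\ind_\Gc]\le Cn^{-\ell}\zeta_n^{\vartheta'}=o(n^{-\ell}).
\]
Thus $\Pi(M=k\mid y_{1:n})\to1$, and in particular $\Pi(\tilde K_n>k\mid y_{1:n})\to0$.

\emph{Step 4: type (PY).} Fix $\zeta\in(0,1)$. The hyperprior charges $\{\vartheta'<\zeta/2\}$, so \eqref{eq:low} gives $Z_n\ge c_\zeta n^{-\ell-\zeta/2}$. As $Q_0$ has a bounded density, $\|g_n\|_\sigma\ge\|g_n\|_0\ge c$. By \eqref{eq:bad}, and by \eqref{eq:large} with $N=\ell+1$, the events $\Gc^c$ and $\{\vartheta\ge\ell+1\}$ have vanishing posterior probability.

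On $\Gc$, given $\tilde q$ and the data, each observation is allocated to an atom other than the $k$ selected ones with probability at most $Ct$. The conditional probability of $\{\tilde K_n>k\}$ is then at most $\min\{1,Cnt\}\le C(1-e^{-nt})$. Let $\vartheta<\ell+1$ and $\varphi(s)=1-e^{-s}$. By \eqref{eq:MK}, the integral in \eqref{eq:up} is at most
\[
\Gamma(\vartheta')\big(\|cg_n\|_\sigma^{-\vartheta'}-\|1+cg_n\|_\sigma^{-\vartheta'}\big)\le C\vartheta'\Gamma(\vartheta')\le C,
\]
because $\|cg_n\|_\sigma$ and $\|1+cg_n\|_\sigma$ lie in a fixed compact subset of $(0,\infty)$. Therefore
\[
\E_{\sigma,\vartheta}[\Lambda_n\ind_\Gc(1-e^{-nt})]\le Cc_{\sigma,\vartheta}\,n^{-\ell-\vartheta'} .
\]
If $\vartheta'\le\zeta$, this is at most $C\zeta\,\E_{\sigma,\vartheta}\Lambda_n$ by \eqref{eq:low}. If $\vartheta'>\zeta$, it is at most $Cn^{-\ell-\zeta}=o(Z_n)$, since $c_{\sigma,\vartheta}$ is bounded for $\vartheta<\ell+1$. Integrating over the hyperprior gives $\limsup_n\Pi(\tilde K_n>k\mid y_{1:n})\le C\zeta$. Here $C$ does not depend on $\zeta$, so the limit is zero.

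\emph{Step 5: conclusion.} For both types $Z_n\ge n^{-\ell-1}$. By \eqref{eq:sand}, the posterior concentrates on $\{\rho_n\le n^{-3/4}\}$, and hence at $\hat G$. The function $H$ in \eqref{eq:H} is non-negative and, by (i), not constant, so $H(u_j)=\lambda>0$. Given the data and $\tilde q=G$ with $\rho_n(G)\le n^{-3/4}$, the allocations are independent. The expected fraction of observations allocated to atoms in $\Xi_j$ is
\[
\int_{\Xi_j}\int\frac{\beta_nR(y,\xi)}{h_G(y)}\,\Fn(\D y)\,G(\D\xi)\to\beta\lambda w_j>0,
\]
uniformly over such $G$. Each cell thus receives a positive fraction of the sample with probability tending to one. This gives $\Pi(\tilde K_n\ge k\mid y_{1:n})\to1$. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{pf:multi}

Let $\phi$ be the standard normal density on $\R^d$. Condition (A) holds because $f_0$ is the $N(0,(1+\tau^2)I_d)$ density. By Proposition~\ref{prp:post}, applied along subsequences, it suffices to show that every $F$ with $\tv(F,F_*)\le\epsilon$ is $k$-regular. Let $\hat G$ be a projection of $F$, and take $\kappa_0\le1/2$. In this proof constants depend only on $d$ and $w$.

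Put $T=\tau^d/\kappa\ge2$. For any prescribed $N$, a large enough $C_0$ ensures that
\begin{equation}\label{eq:N}
\epsilon\le T^{-N},\qquad|\xi_i^*-\xi_j^*|^2\ge N\log T\quad(i\ne j).
\end{equation}
For $\xi\in\Xi$ and $z\in\R^d$ we have $|\xi+z|^2/\{2(1+\tau^2)\}\le1+|z|^2/5$, and hence
\begin{equation}\label{eq:floor}
cT^{-1}e^{-|z|^2/5}\le\kappa f_0(\xi+z)\le\hat f(\xi+z)\le1 .
\end{equation}
Define $H_j(\xi)=\int\phi(y-\xi)\phi(y-\xi_j^*)/\hat f(y)\,\D y$. By \eqref{eq:floor},
\begin{equation}\label{eq:pert}
\Big\|H-\sum_jw_j^*H_j\Big\|_{C^2(\Xi)}\le CT\epsilon .
\end{equation}
With $\bar\xi=(\xi+\xi_j^*)/2\in\Xi$, the numerator of the integrand equals $(2\pi)^{-d}e^{-|\xi-\xi_j^*|^2/4}e^{-|y-\bar\xi|^2}$. Applying \eqref{eq:floor} at $\bar\xi$ gives, on $\Xi$,
\begin{equation}\label{eq:Hj}
H_j(\xi)\ge ce^{-|\xi-\xi_j^*|^2/4},\qquad|\nabla^iH_j(\xi)|\le CTe^{-|\xi-\xi_j^*|^2/5}\quad(i=0,1,2).
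\end{equation}

\emph{Step 1: each $H_j$ is strongly log-concave.} Let $\mu$ be the probability measure proportional to the integrand of $H_j(\xi)$. Then $\nabla^2\log H_j(\xi)=\mathrm{Cov}(\mu)-I_d$. Moreover $\nabla^2\log\hat f(y)=\Sigma(y)-I_d$, where $\Sigma(y)$ is the conditional covariance of the latent parameter given $y$ under the mixing measure $\beta\hat G+\kappa P_0$. Let $\alpha(y)=\kappa f_0(y)/\hat f(y)\le1$ be the conditional probability of the contaminant. By the law of total covariance,
\[
\Sigma(y)\succeq\alpha(y)\frac{\tau^2}{1+\tau^2}I_d\succeq\frac{\alpha(y)}2I_d .
\]
So $\mu$ has density $e^{-V}$ with $\nabla^2V=I_d+\Sigma\succeq(1+\alpha/2)I_d$. The inequality of \citet{Bra76} states that $\mathrm{Cov}(\mu)\preceq\int(\nabla^2V)^{-1}\D\mu$. Now $(1+\alpha/2)^{-1}\le1-\alpha/3$, and \eqref{eq:floor} gives $\int\alpha\,\D\mu\ge cT^{-2}$. Hence
\begin{equation}\label{eq:conc}
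\nabla^2\log H_j\preceq-cT^{-2}I_d\qquad\text{on }\Xi .
\end{equation}

\emph{Step 2: $H$ has at most $k$ maximizers.} Take $N$ so large that the bound in \eqref{eq:pert} is at most $\kappa/2$. Since $\lambda=\int H\,\D\hat G\le1/\beta$,
\begin{equation}\label{eq:lam}
1-\kappa\le\int f_*^2/\hat f\,\D y-\kappa\le\int H\,\D G_*\le\lambda\le1+2\kappa .
\end{equation}
Let $U_j$ be the intersection of $\Xi$ with the ball of centre $\xi_j^*$ and radius $\sqrt{C_1\log T}$. By \eqref{eq:pert} and \eqref{eq:Hj}, there is $C_1$, not depending on $N$, such that $H<1/2\le\lambda$ outside $\bigcup_jU_j$. On $U_j$, the function $w_j^*H_j$ is at least $T^{-C}$ and has $C^2$ norm at most $CT$, with $C$ not depending on $N$. By \eqref{eq:N}, \eqref{eq:pert} and \eqref{eq:Hj}, the $C^2$ norm of $H-w_j^*H_j$ on $U_j$ is below any prescribed power of $1/T$ when $N$ is large. For such $N$, \eqref{eq:conc} shows that $\nabla^2\log H$ is negative definite on the convex set $U_j$. Thus $H$ has at most one maximizer in each $U_j$, and none elsewhere.

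\emph{Step 3: $\hat G$ has $k$ interior atoms.} By \eqref{eq:lam} and the Cauchy-Schwarz inequality, $\|f_*-\hat f\|_1^2\le3\kappa$. Hence $\|f_*-\K_{\hat G}\|_1\le\sqrt{3\kappa}+2\kappa$. Fix a smooth $\chi\ge0$, supported in the ball of radius $1/2$, with $\chi(0)=1$. Truncating the Fourier transform of $\chi$ and dividing by that of $\phi$ produces a bounded $\psi$ with $\|\phi*\psi-\chi\|_\infty\le w/3$. Therefore
\[
\int\chi(\xi-\xi_j^*)\,\hat G(\D\xi)\ge w/3-\|\psi\|_\infty(\sqrt{3\kappa}+2\kappa)>0
\]
if $\kappa_0$ is small. So $\hat G$ has a support point within $1/2$ of each $\xi_j^*$. These $k$ points are distinct and interior to $\Xi$, and by Step 2 they are all the maximizers of $H$. At each of them $\nabla H=0$, so $\nabla^2H=H\,\nabla^2\log H$ is negative definite. This proves (i) and (ii). A non-trivial combination of distinct translates of $\phi$ vanishes only on a Lebesgue null set, and $\tv(F,F_*)<1$, so (iii) holds too. \qed

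\subsection{Proof of Proposition \ref{prp:scale}}\label{pf:scale}

Suppose that a projection $\hat G$ has a support point $(\mu_0,v_0)$ in the interior of $\Xi$. Then $H$ attains its maximum $\lambda$ there. By (A), $H$ inherits the heat equation $\partial_vH=\frac12\partial_\mu^2H$ from the kernel. The strong maximum principle gives $H(\mu,v_0)=\lambda$ for all $\mu$ near $\mu_0$. The measures
\[
e^{-y^2/(2v_0)}F(\D y)/\hat f(y)\qquad\text{and}\qquad\lambda e^{-y^2/(2v_0)}\,\D y
\]
then have the same finite Laplace transform on an interval, so they coincide. Thus $F$ has density $\lambda\hat f$, and $\lambda=1$, contrary to the assumption. The law $F_*$ satisfies that assumption because $f_*/f_0$ vanishes at infinity.

Finally, $L_{\Fn}\to L_F$ uniformly and the prior has full support. So the posterior concentrates on every open set that contains all the projections of $F$. For every $\eta>0$, the set $\{G:G(S)<\eta\}$ is of this kind. \qed

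\end{document}
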